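# On the fragility of duopolies in constant sum congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Kavitha and Nair showed that Erlang-B providers competing for a fixed market can always form a duopoly that no merger or split upsets. Their notion of stability assumes that a breakaway group expects all other providers to unite against it. We ask how credible this threat has to be. Suppose that it is carried out with probability $p$, and that otherwise the other providers stay where they are. We find the sharp threshold for fragmented markets, in which the largest provider owns a sufficiently small fraction of the servers. At an offered load of $\rho<1$ per server, a stable configuration exists if
$$p>\frac{2(1-\rho)}{\log(1/\rho)}-1,$$
and none exists, however payoffs are divided, if the inequality is reversed. Without retaliation, stability in such markets therefore ends at $\rho\approx0.203$. If $\rho\ge1$ and $p<1$, nothing is stable once every provider owns at most a fraction $(1-p)^2/50$ of the servers, and the exponent 2 is best possible. We also give existence conditions that hold for all server capacities, and a stability criterion for heavy traffic.

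*Subject classification:* Games: cooperative; Queues: loss systems.

## 1. Introduction

Providers of a congestible service gain by pooling their servers. When each provider has its own customers, this gain typically sustains the grand coalition (Karsten et al. 2015). Singhal et al. (2023) studied the opposite situation, in which a fixed population of customers moves to whichever coalition blocks the fewest requests. Under their RB-PA rule, a configuration can be challenged by a merger or a split. They proved that only duopolies are then stable, that a stable duopoly always exists, and that every duopoly can be stabilised in heavy traffic.

These conclusions rest on pessimistic anticipation. Consider a coalition that thinks of expelling one member. Under RB-PA, it takes for granted that its rival will absorb that member at once. But this is a merger from three firms to two, which may be delayed or refused approval. If it fails, the expelled provider is too small to attract much traffic, and the coalition has one claimant fewer at little cost.

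How likely must retaliation be for a duopoly to survive? To our knowledge, this has not been asked. For fragmented markets the answer is an explicit function of the load, and it rises to certainty as the load approaches capacity.

### Our contributions

- We define a family of blocking rules indexed by the probability $p$ of retaliation (Section 3). The case $p=1$ is RB-PA.
- We find the sharp threshold $p^*(\rho)$ for the existence of a stable configuration in fragmented markets (Section 4). For duopolies with equal capacities, $p\ge p^*(\rho)$ suffices at every market size.
- We show that every market with $\rho\le1/12$ has a stable duopoly without any retaliation. For each $\rho<1$, an explicit $p<1$ works for all capacities (Section 4).
- We study light, critical and heavy traffic (Section 5). At critical load, the number of identical providers that can be stable is of order $(1-p)^{-2}$, up to a logarithm. In heavy traffic it is of order $(1-p)^{-1}$.

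### Related Literature

*Resource pooling in queueing systems.* The model, the restriction to mergers and splits, and the reduction to duopolies are due to Singhal et al. (2021, 2023). Both of their restricted rules contain a pessimistic test. They use passive anticipation in the second test of their RB-IA rule, but do not study it alone. Our tools start from the integral form of Erlang's formula (Jagerman 1974). Its inverses are studied by Berezner et al. (1998) and van Leeuwaarden and Temme (2009).

*Partition form games.* Passive anticipation goes back to Hart and Kurz (1983), and Bloch and van den Nouweland (2014) compare anticipation rules. We take the idea of probabilistic beliefs about outsiders from Lekeas and Stamatopoulos (2012, 2026). They ask when the grand coalition has a non-empty core; in our game it never does. The comparison of marginal and average returns behind our threshold is familiar from Tullock contests, where the exponent 2 is critical (Pérez-Castrillo and Verdier 1992).

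## 2. Model and Preliminaries

### 2.1 System model

There are $n\ge3$ providers, forming the set $\mathcal N$. They own $N_1\ge\dots\ge N_n\ge1$ identical servers. We write $N_C=\sum_{i\in C}N_i$ and $N=N_{\mathcal N}$. Requests arrive as a Poisson process of rate $\Lambda$ and have unit mean size. A *market* is a choice of $N_1,\dots,N_n$ and $\Lambda$. Its *load* and *concentration* are
$$\rho=\Lambda/N,\qquad \alpha=N_1/N.$$

Each coalition runs a loss system. With $s$ servers and offered load $a$, its blocking probability is $B(s,a)=1/R(s,a)$, where
$$R(s,a)=\int_0^\infty e^{-t}(1+t/a)^s\,dt .$$
This is Erlang's formula for integer $s$, and we use it for all real $s>0$. For $b\in(0,1)$, let $A(s,b)$ be the load at which the blocking probability equals $b$. The corresponding *utilisation* is
$$\eta(s,b)=(1-b)A(s,b)/s.$$

### 2.2 Wardrop equilibrium and payoffs

Under a partition $\mathcal P$ of $\mathcal N$, customers equalise blocking probabilities. Coalition $C$ thus earns $\lambda_C^{\mathcal P}=A(N_C,b)$, where $b$ solves $\sum_{C\in\mathcal P}A(N_C,b)=\Lambda$.

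A *configuration* $(\mathcal P,\Phi)$ also specifies payoffs $\phi_i\ge0$ with $\sum_{i\in C}\phi_i=\lambda_C^{\mathcal P}$ for each $C\in\mathcal P$. Payoffs are *proportional* if $\phi_i=N_i\lambda_C^{\mathcal P}/N_C$ for $i\in C$.

The ratio $A(s,b)/s$ increases strictly with $s$ (Lemma 2 in Appendix A). Hence a merger lowers $b$ and takes traffic from every coalition outside it. The least that a coalition $Q$ can earn is therefore $\underline\lambda_Q$, its earnings when all other providers form one coalition.

We use two functions throughout:
$$r(x)=\frac{\log(1/x)}{1-x},\qquad I(x)=x-1-\log x=(1-x)(r(x)-1)\qquad(0<x<1).$$
We set $r(x)=1$ for $x\ge1$. The function $r$ decreases from $\infty$ to $1$. Let $\rho^*\approx0.2032$ be the solution of $r(\rho^*)=2$.

## 3. Blocking under Uncertain Retaliation

Let $Q$ be a *merger* (a union of coalitions of $\mathcal P$) or a *split* (a non-empty proper subset of one coalition). Let $\hat{\mathcal P}$ consist of $Q$ and the non-empty sets $C\setminus Q$ with $C\in\mathcal P$. This is the partition that results if nobody reacts.

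**RB-UR rule (Restricted Blocking, Uncertain Retaliation).** *Fix $p\in[0,1]$. A merger or split $Q$ blocks $(\mathcal P,\Phi)$ if*
$$p\,\underline\lambda_Q+(1-p)\,\lambda_Q^{\hat{\mathcal P}}>\sum_{i\in Q}\phi_i. \tag{1}$$
*A configuration is stable if no merger or split blocks it. A partition is stabilisable if it is part of a stable configuration.*

The parameter $p$ can also describe delay. If retaliation occurs after a random time $T$ and payoffs are discounted at rate $\delta$, then $p=\mathbb E e^{-\delta T}$.

Raising $p$ can only enlarge the set of stable configurations. The case $p=0$ keeps only the second test of RB-IA. A configuration stable at $p=0$ is thus stable under both restricted rules of Singhal et al. (2023). Their reduction to duopolies carries over (all proofs are in the appendices).

**Lemma 1.** *Only duopolies are stabilisable, and no merger blocks a duopoly.*

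## 4. Existence of Stable Configurations

Our main result is the following.

**Theorem 1.** *Fix $p\in[0,1]$ and $\rho_0>0$.*

*(i) If $(1+p)r(\rho_0)>2$, there is $\alpha_0>0$ such that every market with $\rho\le\rho_0$ and $\alpha\le\alpha_0$ has a stable configuration.*

*(ii) If $(1+p)r(\rho_0)<2$, there is $\alpha_0>0$ such that no market with $\rho\ge\rho_0$ and $\alpha\le\alpha_0$ has a stable configuration.*

The critical probability of retaliation is therefore
$$p^*(\rho)=\max\Big\{0,\ \frac{2}{r(\rho)}-1\Big\}.$$
It is zero up to $\rho^*$ and equals one from $\rho=1$ onwards. No assumption is made on the relative sizes of the providers.

The intuition is as follows. Take two large, equal coalitions at a load $\rho<1$. The average server attracts traffic $\rho$, while the marginal server attracts about $r(\rho)\rho$. A coalition that loses a server to its rival loses this full marginal amount. If the server is left on its own, it attracts almost nothing. The displaced customers then divide equally between the two coalitions, so the loss is halved. Expulsion saves a payoff of $\rho$ and costs $\frac{1+p}{2}r(\rho)\rho$ in expectation.

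The proof of (ii) uses only expulsions of single providers. At $p=0$, it therefore also covers the $\gamma$ and $\delta$ rules of Hart and Kurz (1983) and the optimistic rule. Each of these values an expulsion at least as highly as (1) does.

Part (i) must exclude splits of every size. Its main ingredient involves no limit.

**Theorem 2.** *In any market, a duopoly whose coalitions have equal capacities is stable under proportional payoffs whenever $p\ge p^*(\rho)$.*

Call a duopoly $\{C_1,C_2\}$ *most balanced* if it minimises $|N_{C_1}-N_{C_2}|$. These are the duopolies used in Theorem 1(i). They also give guarantees that need no bound on concentration.

**Theorem 3.** *Let $q=\min\{r(\rho)-1,1\}$. In any market, every most balanced duopoly is stabilisable if $\rho\le1/12$, or if $p\ge4/(4+q)$.*

Together with Theorem 1(ii), this shows that some $p<1$ guarantees stability in all markets of load $\rho$ if and only if $\rho<1$.

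## 5. Stable Duopolies: Light, Critical and Heavy Traffic

### 5.1 Light traffic

We first ask which duopolies need no retaliation at all. Let $x_1\ge x_2$ be the utilisations of the larger and the smaller coalition, and consider the condition
$$x_2I(x_1)\ge x_1(1-x_2). \tag{2}$$

**Theorem 4.** *(i) A duopoly satisfying (2) is stable under proportional payoffs for every $p$.*

*(ii) Fix $\rho>0$ and $p=0$. Along any sequence of stabilisable duopolies in markets with $\alpha\to0$, every limit point of $(x_1,x_2)$ satisfies (2). Moreover, the ratio of the larger capacity to the smaller has limit superior at most $1+1/e$.*

Thus, without retaliation, the dominant coalition in a sufficiently fragmented market owns less than 58% of the servers.

### 5.2 Critical load and overload

**Theorem 5.** *(i) If $p<1$, $\rho\ge1$ and $\alpha\le(1-p)^2/50$, no configuration is stable.*

*(ii) Suppose that $\rho=1$, the providers are identical, and $n$ is even. If $(1-p)^2\,n\log n\le1/320$, the equal duopoly is stable under proportional payoffs.*

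Part (ii) shows that the exponent 2 in part (i) cannot be lowered. We have not optimised the constants.

### 5.3 Heavy traffic

**Theorem 6.** *Fix the capacities, $p$, and a duopoly $\mathcal P$. Let*
$$K=(1-p)\max_{C\in\mathcal P}\,(|C|-1)\frac{N_C}{N}.$$
*For all sufficiently large $\Lambda$, the duopoly is stabilisable if $K<1$, and is not if $K>1$.*

At $p=1$ every duopoly qualifies, in agreement with Singhal et al. (2023, Theorem 8). At $p=0$, a coalition owning more than half of the servers can have at most two members. With identical providers, the cut-off is asymptotically $n=4/(1-p)$ as $p\to1$.

## 6. Numerical Case Studies

**The threshold.** Some values of $p^*$ are given below.

| $\rho$ | $\le0.203$ | 0.3 | 0.5 | 0.7 | 0.9 | $\ge1$ |
|---|---|---|---|---|---|---|
| $p^*(\rho)$ | 0 | 0.163 | 0.443 | 0.682 | 0.898 | 1 |

**A concentrated market.** Singhal et al. (2023) consider the capacities $(7,2,2,2,2)$, for which every duopoly is stabilisable in heavy traffic under RB-PA. Theorem 6 separates these duopolies. Suppose that the largest provider has $j$ partners. For $j=1$, no retaliation is needed. For $j=0,2,3$, the critical probabilities are $3/8$, $7/22$ and $8/13$ respectively. In particular, Theorem 1(ii) would fail without a bound on concentration.

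## 7. Conclusions and Future Work

In fragmented markets, economies of scale sustain a duopoly unaided only up to a load of about 20%. Beyond it, stability requires a sufficiently high probability that the rival absorbs an expelled provider. At or above capacity, any fixed doubt about this destroys stability in all sufficiently fragmented markets.

We have not settled the boundary case $(1+p)r(\rho)=2$, except for equal duopolies. We also lack an analogue of Theorem 4 for $0<p<1$, and the logarithmic gap in Theorem 5 remains.

## Appendix A. The inverse Erlang function

We need three elementary facts about $r$. First, $r(x)\ge1+(1-x)/2$ on $(0,1)$. Second, $\sqrt x\,r(x)$ is increasing on $(0,\infty)$, since it equals $t/\sinh t$ at $x=e^{-2t}$, $t>0$. Third, and as a consequence, $r(x)\le x^{-1/2}$ on $(0,1]$.

When $b$ is understood, we write $A(s)$, $\eta_s$ and $\omega_s=\partial A(s,b)/\partial\log b$. We set $A(0)=0$. The next lemma collects our tools, and we claim no novelty for it.

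**Lemma 2.**

*(a) $0<\eta_s<1$ and $\omega_s=\eta_s/((1-b)(1-\eta_s))$. Both increase with $b$.*

*(b) $r(\eta_s)\le sA'(s)/A(s)\le r(\eta_s)+1/(s(1-\eta_s))$. Hence $A(s)/s$, $\eta_s$ and $\omega_s$ increase strictly with $s$.*

*(c) $A$ is convex in $s$, and $(1-b)A'\le1$. Hence $s(1-\eta_s)$ is non-decreasing.*

*(d) For $s\le k$,*
$$A(s)\le(s/k)^{r(\eta_k)}A(k),\qquad \omega_s\le\sqrt{s/k}\;\omega_k,\qquad 0\le sI(\eta_s)-kI(\eta_k)\le\log(k/s).$$

*(e) For integer $k\ge1$, $1/(4\sqrt k)\le B(k,k)\le1/\sqrt k$. If $A(k)\ge xk$ with $0<x\le1$, then $\eta_k\ge x(1-k^{-1/2})$.*

*Proof.* (a), (b). Let $a=A(s,b)$, and let $X$ have density proportional to $x^se^{-ax}$ on $[1,\infty)$. Integration by parts gives $R(s,a)=1+(s/a)R(s-1,a)$. Hence
$$\mathbb E[1/X]=\eta_s,\qquad \mathbb EX=b+\frac{s+1}{a}\le\frac{1+1/s}{\eta_s}.$$
Jensen's inequality gives $\log(1/\eta_s)\le\mathbb E\log X\le\log(1/\eta_s)+1/s$. Differentiating under the integral,
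$$\partial_s\log R=\mathbb E\log X,\qquad a\,\partial_a\log R=-s(1-\eta_s). \tag{3}$$
Implicit differentiation now gives the formula for $\omega_s$, and $sA'/A=\mathbb E\log X/(1-\eta_s)$. Finally, $X$ decreases stochastically in $a$, so $\eta_s$ increases with $b$.

(c). We use the rule of signs for Laplace transforms (Karlin 1968). Take $0<s_1<s_3$ and $a_j=A(s_j)$. By (b), the line through $(s_1,a_1)$ and $(s_3,a_3)$ is $s=s_0+\gamma a$ with $s_0,\gamma>0$. Along this line,
$$R=a\int_1^\infty x^{s_0}e^{-a\psi(x)}dx,\qquad \psi(x)=x-1-\gamma\log x .$$
Let $h$ be the density of the image of $x^{s_0}dx$ under $\psi$, and put $w(y)=h(y)-b^{-1}\mathbf 1_{y>0}$. Then
$$L(a):=\int w(y)e^{-ay}dy=\frac{R-1/b}{a}$$
vanishes at $a_1$ and $a_3$.

For $y>0$ we have $h(y)=x^{s_0+1}/(x-\gamma)$, where $x>\max(1,\gamma)$ solves $\psi(x)=y$. On $(\gamma,\infty)$, this function of $x$ first decreases and then increases to infinity. So $\{w<0\}$ is a bounded interval, and it is non-empty because $L(a_1)=0$.

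Fix $a_2\in(a_1,a_3)$. The function $e^{-(a_2-a_1)y}$ is a concave function of $e^{-(a_3-a_1)y}$. Subtracting a secant, we find $c_1,c_3$ such that $e^{-a_2y}-c_1e^{-a_1y}-c_3e^{-a_3y}$ is non-negative on that interval and non-positive outside it. Integrating against $w$ gives $L(a_2)\le0$. Thus the chord lies above the graph of $A$.

Since $(1-b)A(s)<s$ for all $s$, convexity forces $(1-b)A'\le1$.

(d). Put $\mathcal E=sA'/A$. Then (b) gives
$$\frac{d\log\omega_s}{d\log s}=\frac{\mathcal E-1}{1-\eta_s}\ge\frac12,\qquad \frac{d}{ds}\big(sI(\eta_s)\big)=I(\eta_s)-(1-\eta_s)(\mathcal E-1)\in[-1/s,0].$$
Also $\mathcal E\ge r(\eta_k)$ for $s\le k$. Integrate these three bounds.

(e). We have $R(k,k)\ge\int_0^\infty e^{-t^2/(2k)}dt\ge\sqrt k$. Erlang's finite sum gives
$$R(k,k)\le\sum_{j\ge0}e^{-j(j-1)/(2k)}\le2+\sqrt{\pi k/2}\le4\sqrt k.$$
By (a), the utilisation at a load of at least $xk$ is at least $x(1-B(k,xk))\ge x(1-B(k,k))$. ∎

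## Appendix B. Proofs of the main results

**Proof of Lemma 1.** If $|\mathcal P|\ge3$, the merger of all coalitions but one earns strictly more than its parts did, so it blocks.

In the grand coalition, the splits $\{i\}$ and $\mathcal N\setminus\{i\}$ are worth $\underline\lambda_{\{i\}}$ and $\Lambda-\underline\lambda_{\{i\}}$. Stability would force $\phi_i=\underline\lambda_{\{i\}}$. Since $n\ge3$, this is less than $i$ earns when all providers stand alone, so the payoffs would sum to less than $\Lambda$.

Finally, the merger of a duopoly earns exactly $\Lambda$. ∎

### B.1 The worth of a split

Consider a duopoly with blocking probability $b$. Let $C$ be one of its coalitions, with $k$ servers, and let the rival have $m$ servers. Put $\lambda=A(k)$ and $u=\lambda/k$. A split of $C$ keeps $s$ servers and leaves $d=k-s$ behind. Put $t=d/k$.

Let $b_0$ and $b_1$ be the equilibrium blocking probabilities for the capacities $(s,d,m)$ and $(s,m+d)$. The split is worth
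$$v_p(s)=p\,v_1(s)+(1-p)\,v_0(s),\qquad\text{where } v_j(s)=A(s,b_j)\text{ for }j=0,1.$$
Under proportional payoffs it fails to block exactly when $v_p(s)\le su$. We then call it *harmless*.

**Lemma 3.**

*(a) $v_1(s)\le v_0(s)$ and $v_0(s)+v_0(d)<\lambda$. A split with $s\le d$ is harmless.*

*(b) $\lambda-v_1(s)$ lies between $A(k)-A(s)$ and $A(m+d)-A(m)$.*

*(c) $\lambda-v_0(s)=(1-\sigma)(A(k)-A(s))+\sigma A(d)$, where $\sigma=\omega_s/(\omega_s+\omega_d+\omega_m)$ is evaluated at some $b'\in(b,b_0)$.*

*(d) If $s\le m$, then $\sigma\le1/2$ and $v_1(s)\le A(s)$.*

*(e) If $|C|\ge2$ and no split $C\setminus\{i\}$ is harmless, the duopoly is not stabilisable.*

*Proof.* (a) Mergers lower the blocking probability, so $b_0>\max(b,b_1)$. In particular, the rival gains traffic in the triopoly. If $s\le d$, then $v_0(s)/s\le v_0(d)/d$, and so $v_0(s)/s<u$.

(b) The loss equals both $A(k,b)-A(s,b_1)$ and $A(m+d,b_1)-A(m,b)$. Compare $b_1$ with $b$.

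(c) Between $b$ and $b_0$, the total load of the three firms rises by $A(k)-A(s)-A(d)$. Apply Cauchy's mean value theorem to this total and to $A(s,\cdot)$.

(d) We have $\omega_s\le\omega_m$. By convexity, $A(k)-A(s)$ is the smaller of the two bounds in (b).

(e) Stability would give $\phi_i\le\lambda-v_p(k-N_i)<N_iu$ for every $i\in C$. Summing gives $\lambda<\lambda$. This is the usual balancedness argument (Shapley 1967). ∎

**Lemma 4.** *If $\eta_mI(\eta_k)\ge\eta_k(1-\eta_m)$, every split of $C$ is harmless for every $p$. The condition holds when $k\le m$ and $\eta_k\le\rho^*$.*

*Proof.* Suppose that $v_0(s)>su$, so that $b_0>B(s,su)$. By (3), for $x\in[s,k]$,
$$\frac{d}{dx}\log R(x,xu)\ge I(\eta)>0,\qquad\text{where }\eta=u(1-B(x,xu)).$$
Hence $B(x,xu)\ge b$ and $\eta\le\eta_k$ on this interval. It follows that $\log(b_0/b)>d\,I(\eta_k)$.

Since $\omega_m$ increases with the blocking probability, the rival gains more than
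$$d\,I(\eta_k)\,\omega_m\ge\frac{d\,\eta_k}{1-b}=du.$$
Therefore $v_0(s)<\lambda-du=su$, a contradiction.

For the last claim, use $\eta_k\le\eta_m$ and $I(\eta_k)\ge1-\eta_k$. ∎

The next lemma bounds from below the advantage of the larger of two firms. Put $\chi(z)=z^3/(1-z^2)$ and $\kappa(r)=(r-1)/(2(r+1))$.

**Lemma 5.** *Let two firms own the fractions $(1\pm\varepsilon)/2$ of the servers, with $0<\varepsilon<1$. Suppose that they receive the fractions $(1\pm z)/2$ of the traffic, at overall load $\rho$. Then $z>\varepsilon$, and for every $r\in[1,r(\rho)]$,*
$$r\varepsilon\le z+\kappa(r)\chi(z).$$

*Proof.* Lemma 2(b) gives $z>\varepsilon$. We may assume that $z<r\varepsilon$, so that $r>1$.

Put $x=(1-b)\rho$. The utilisations are $\eta_\pm=x(1\pm z)/(1\pm\varepsilon)$. Lemma 2(d) gives $(1+\varepsilon)I(\eta_+)\le(1-\varepsilon)I(\eta_-)$. Expanding, this reads
$$\varepsilon\log\frac1x\le(1-x)z+\int_\varepsilon^z\frac{y(y-\varepsilon)}{1-y^2}\,dy .$$
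Since $r\le r(x)$, we obtain
$$r\varepsilon\le z+\frac{z(z-\varepsilon)^2}{2(1-x)(1-z^2)}.$$
Now use $z-\varepsilon<z(r-1)/r$ and $1-x\ge1-r^{-2}$. The latter follows from $r\le r(x)\le x^{-1/2}$. ∎

### B.2 Instability

By Lemma 1 we need only consider duopolies. Let $C$ be the larger coalition, so that $k\ge m$ and $u\ge\rho$. Expel any member $i$. Then $d=N_i$ and $1/k\le t\le2\alpha$.

Put $\mu=(1-b)(A(k+d)-A(k))/d$ and $\tau=(1-p)\sigma$. By Lemma 2(c), $\mu\le1$. By convexity, both differences in Lemma 3(b) are at most $A(k+d)-A(k)$. Lemma 3(b),(c) then give
$$(1-b)(\lambda-v_p(s))/d\le(1-\tau)\mu+\tau\eta_d.$$
So the expulsion is not harmless if
$$(1-\tau)\mu+\tau\eta_d<\eta_k. \tag{4}$$
By Lemma 3(e), it suffices to prove (4) for every $i\in C$.

We first bound $\sigma$, assuming that $t<\min(1/2,\eta_k)$. At $b'$, Lemma 2(b)–(d) give $\omega_d/\omega_s\le\sqrt{t/(1-t)}$ and
$$\frac{\omega_m}{\omega_s}\le\frac{\omega_k}{\omega_s}\le\frac{A(k,b')}{A(s,b')}\le\Big(1-\frac{t}{\eta(k,b')}\Big)^{-1}.$$
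Since $\eta(k,b')\ge\eta_k$,
$$1/\sigma\le1+\sqrt{t/(1-t)}+(1-t/\eta_k)^{-1}. \tag{5}$$

Next, at $b$, Lemma 2(d) gives
$$\frac{\eta_d}{1-\eta_d}\le\sqrt t\,\frac{\eta_k}{1-\eta_k}. \tag{6}$$
Hence $(1-\eta_k)/(1-\eta_d)\le1-\eta_k+\sqrt t$. As $\mu\le1$, condition (4) holds whenever
$$1-\eta_k+\sqrt t<\tau. \tag{7}$$

**Proof of Theorem 5(i).** Here $\sqrt t\le(1-p)/5$. By Lemma 2(e), $1-\eta_k\le k^{-1/2}\le\sqrt t\le1/5$. Then (5) gives
$$1/\sigma\le1+1/\sqrt{24}+20/19<5/2.$$
Thus $\tau>2(1-p)/5\ge2\sqrt t$, and (7) holds. ∎

**Proof of Theorem 1(ii).** The hypothesis forces $p<1$, and we may assume that $\rho_0\le1$. Let $\alpha\to0$. All errors below are uniform over markets, duopolies and members.

We have $t\to0$ and $k\to\infty$. Lemma 2(e) gives $\eta_k\ge\rho_0-o(1)$, and (5) gives $\sigma\ge1/2-o(1)$.

If $1-\eta_k\le(1-p)/4$, then (7) holds for small $\alpha$. Otherwise, (6) gives $\eta_d=o(1)$. Also $\eta_{k+d}\le\eta_k+t$ by Lemma 2(c). Lemma 2(b),(c) then give
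$$\mu\le(1-b)A'(k+d)\le(\eta_k+t)\Big(r(\eta_k)+\frac1{k(1-\eta_k)}\Big)=\eta_kr(\eta_k)+o(1). \tag{8}$$
The left side of (4) is therefore at most $\eta_k\big(\tfrac{1+p}2r(\rho_0)+o(1)\big)$. For small $\alpha$, this is less than $\eta_k$. ∎

### B.3 Equal duopolies

**Proof of Theorem 2.** Here $k=m$ and $u=\rho$. Put $r=r(\rho)$. If $r\ge2$, Lemma 4 applies. If $r=1$, then $p=1$, and Lemma 3(d) gives $v_1(s)\le A(s)\le su$.

So let $r=1+q$ with $0<q<1$. Since $v_p$ is non-increasing in $p$, we may take $p=p^*(\rho)$. Then
$$p=\frac{1-q}{r},\qquad 1-p=\frac{2q}{r}.$$

*Case 1: $t\ge1/3$.* Then $s\le N/3$. Convexity gives $3A(N/3,b_0)\le\Lambda$. Hence $v_0(s)/s\le A(N/3,b_0)/(N/3)\le\rho$.

*Case 2: $t<1/3$.* Write $v_j(s)=(1-z_j)\Lambda/2$. We must show that
$$pz_1+(1-p)z_0\ge t.$$
Put $\kappa=\kappa(r)=q/(2(2+q))$.

With retaliation, Lemma 5 applies with $\varepsilon=t$. It gives $z_1>t$. Since $\chi$ is increasing and $rt<2/3$, it also gives
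$$z_1\ge rt-\kappa\chi(rt)\ge rt-\tfrac95\kappa r^3t^3 .$$

Without retaliation, delete the firm with $d$ servers. This can only raise the traffic of the split. So $z_0\ge z'$, where $z'$ is the traffic imbalance between two firms with $s$ and $k$ servers. Their capacity imbalance is $\delta=t/(2-t)$, and their load is $\rho(1+\delta)$.

Put $r'=r(\rho(1+\delta))$. Then $r/\sqrt{1+\delta}\le r'\le r$. Since $\delta=t(1+\delta)/2$,
$$r'\delta\ge\frac{rt}2\sqrt{1+\delta}\ge\frac{rt}2\Big(1+\frac t4\Big).$$
If $z'\ge t$, we are done. Otherwise, Lemma 5 gives
$$z_0\ge r'\delta-\kappa\chi(t)\ge\frac{rt}2\Big(1+\frac t4\Big)-\tfrac98\kappa t^3.$$

Combining the two bounds,
$$pz_1+(1-p)z_0\ge t+\frac{qt^2}4-t^3\Big[\tfrac95\kappa(1-q)r^2+\tfrac98\kappa\frac{2q}r\Big].$$
For $0<q<1$ we have $\kappa\le q/4$, $(1-q)r^2\le32/27$ and $2q\kappa/r\le q/6$. The bracket is thus at most $(\frac8{15}+\frac3{16})q<\frac34q$. As $t<1/3$, the right side is at least $t$. ∎

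### B.4 Most balanced duopolies

Fix a most balanced duopoly. Let $h$ be the smaller capacity and $G=N-2h$ the gap. Every member of the larger coalition owns at least $G$ servers, since otherwise moving it would reduce the gap. Hence $G\le\alpha N$, and every split of either coalition has $s\le h$.

We need two bounds. The first is
$$v_p(s)\le s\,\frac{\Lambda}{2h}\qquad\text{whenever } p\ge p^*\Big(\frac\Lambda{2h}\Big). \tag{9}$$
To see this, shrink the rivals of the split from $(d,m)$ to $(h-s,h)$, and from $N-s$ to $2h-s$. This can only raise its traffic. The result is a split of an equal duopoly, for which the proof of Theorem 2 gives (9). If $s=h$, the shrunken market gives exactly $\Lambda/2$.

The second bound, with $q=\min\{r(\rho)-1,1\}$, is
$$v_1(s)\le su(1-qt/2). \tag{10}$$
If $k=h$, then $\eta_k\le\rho$. Lemmas 3(d) and 2(d) give $v_1(s)\le su(1-t)^q$, which implies (10).

If $k>h$, convexity gives $A(N/2,b_1)\le\Lambda/2$. Lemma 2(d) then gives $v_1(s)\le s\rho(2s/N)^q$. Here $\rho\le u$ and $1-2s/N=(2d-G)/N\ge t/2$, which again implies (10).

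**Proof of Theorem 3.** Suppose first that $p\ge4/(4+q)$, and use proportional payoffs. By Lemma 3(a) we may assume that $t<1/2$, and then $v_0(s)<\lambda\le su(1+2t)$. With (10),
$$v_p(s)\le su\big(1-pqt/2+2(1-p)t\big)\le su .$$

Now let $\rho\le1/12$. It suffices to treat $p=0$. Lemma 4 covers any coalition with $h$ servers, so let $k>h$. If $|C|=1$, there are no splits. If $|C|=2$, Lemma 3(a) allows each member to be paid at least its worth.

If $|C|\ge3$, then $k\ge3G$, so $\varepsilon=G/N\le1/5$. Let $z$ be the traffic imbalance of the duopoly. We claim that $z\ge5\varepsilon/2$. Otherwise $z<1/2$, and Lemma 5 with $r=2.7<r(1/12)$ gives
$$2.7\,\varepsilon\le z\big(1+\kappa(2.7)/3\big)<2.692\,\varepsilon,$$
which is absurd. Therefore $z\ge2\varepsilon/(1-\varepsilon)$, and
$$u=\rho\,\frac{1+z}{1+\varepsilon}\ge\frac{\rho}{1-\varepsilon}=\frac\Lambda{2h}.$$
Since $\Lambda/(2h)\le5/48<\rho^*$, bound (9) shows that every split is harmless. ∎

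**Proof of Theorem 1(i).** The hypothesis forces $\rho_0<1$. By Theorem 3 we may assume that $1/12\le\rho\le\rho_0$. Use a most balanced duopoly with proportional payoffs, and let $\alpha\to0$.

By Lemma 2(c), the two utilisations differ by at most $2\alpha$. By Lemma 2(e), both exceed $1/13$ for small $\alpha$. The smaller one is at most $\rho$. Hence $u=\rho(1+o(1))$ for both coalitions, uniformly.

*Case 1: $p=0$.* Then $\rho_0<\rho^*$. The quantity $I(x)-(1-x)$ is bounded below by a positive constant for $x\in[1/13,\rho_0+o(1)]$. So Lemma 4 applies to both coalitions.

*Case 2: $p>0$.* We treat small and large $t$ separately. Since $s\le m$, Lemma 3(c),(d) and convexity give
$$\lambda-v_p(s)\ge\frac{1+p}2\big(A(k)-A(s)\big)\ge\frac{1+p}2\,d\,r(\eta_s)\frac{A(s)}s .$$
Now $\eta_s\le\rho_0$, and $A(s)/s\ge A(s)/k\ge u(1-13t)$ by Lemma 2(c). The right side is thus at least $du$ for $t\le t_0$, where $t_0>0$ depends only on $p$ and $\rho_0$. These splits are harmless.

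For $t>t_0$, choose $p'\in[0,p)$ with $(1+p')r(\rho_0)>2$. For small $\alpha$, (9) gives $v_{p'}(s)\le su(1+o(1))$. Write
$$v_p=\theta v_1+(1-\theta)v_{p'},\qquad \theta=\frac{p-p'}{1-p'}>0.$$
By (10), $v_p(s)\le su(1-\theta qt_0/2+o(1))$. Since $q\ge\min\{r(\rho_0)-1,1\}>0$, these splits are also harmless for small $\alpha$. ∎

### B.5 Remaining proofs

**Proof of Theorem 4.** (i) Condition (2) is the hypothesis of Lemma 4 for the larger coalition. It implies $I(x_1)\ge1-x_1$, so $x_2\le x_1\le\rho^*$. Lemma 4 therefore covers the smaller coalition too.

(ii) Use the notation of Section B.2, where now $\tau=\sigma$. Pass to a subsequence on which $(\eta_k,\eta_m)\to(x_1,x_2)$. By Lemma 2(e), $x_1>0$.

By Lemma 3(e), condition (4) fails for some member. Then (7) fails too, so $x_1\le3/4$. Now (6) and (8) give
$$(1-\sigma)\,r(x_1)\ge1-o(1). \tag{11}$$
In particular, $\sigma$ stays away from 1. By Lemma 2(d), $m/k$ then stays away from 0, so $d/m\to0$.

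We next evaluate $\sigma$. We have $\eta(s,b')\ge\eta_s\ge\eta_k-t$. The rival gains at most $A(k)-A(s)\le d/(1-b)$, so $\eta(m,b')\le\eta_m+d/m$. Since $\omega_d/\omega_s\to0$,
$$\frac1\sigma\le1+\frac{x_2(1-x_1)}{x_1(1-x_2)}+o(1).$$
With (11), this gives $(r(x_1)-1)\,x_2(1-x_1)\ge x_1(1-x_2)$, which is (2).

For the capacity ratio, put $W=x_1+I(x_1)$. Condition (2) says that $x_2\ge x_1/W$. So $W\ge1$ and $x_1\le\rho^*<1/4$. By Lemma 2(d),
$$\limsup\frac km\le\frac{I(x_1/W)}{I(x_1)}=1+\frac{\log W-x_1(1-1/W)}{W-x_1}.$$
This is at most $1+1/e$ provided that
$$W/e-\log W\ge x_1(1/e-1+1/W).$$
The left side is always non-negative, and the right side is non-positive for $W\ge e/(e-1)$. For $1\le W<e/(e-1)$, the left side exceeds $0.12$ and the right side is below $1/(4e)<0.1$. ∎

**Proof of Theorem 5(ii).** Here $k=m$, $u=1$ and $1-\eta_k=b=B(k,k)\le1/2$. By Lemma 3(a) we may assume that $2/n\le t<1/2$.

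Lemma 2(c) gives $(1-b)(A(k)-A(s)-A(d))\le d(1-\eta_d)$. With Lemma 3(c),(d), this yields
$$(1-b)\big(v_p(s)-su\big)\le\frac{1-p}2\,d(1-\eta_d)-s(\eta_k-\eta_s).$$
By Lemma 2(d), $\eta_s\le\eta_k(1-t)^{b/2}\le\eta_k(1-tb/2)$. Hence $s(\eta_k-\eta_s)\ge db/8$. It suffices to show that $(1-p)(1-\eta_d)\le b/4$.

We have $I(1-y)\ge y^2/2$ on $(0,1)$, and $kI(1-b)\le kb^2\le1$. Lemma 2(d),(e) and $n\ge4$ give
$$(1-\eta_d)^2\le\frac{2(1+\log(1/t))}{tk}\le16b^2n\big(1+\log(n/2)\big)\le20b^2n\log n .$$
The hypothesis $(1-p)^2n\log n\le1/320$ completes the proof. ∎

**Proof of Theorem 6.** For a fixed integer $s\ge1$, Erlang's formula gives $s/(1-B(s,a))=a+1+O(1/a)$ as $a\to\infty$. Summing over the coalitions of any partition $\mathcal P'$, we obtain
$$\lambda_C^{\mathcal P'}=\frac{N_C}N(\Lambda+|\mathcal P'|)-1+o(1)\qquad(\Lambda\to\infty).$$

Consider $C\in\mathcal P$ with $\ell=|C|\ge2$, and put $x=N_C/N$. Write the payoffs as $\phi_i=N_i(\Lambda+3-p)/N-c_i$. Consistency with $\mathcal P$ means that
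$$\sum_{i\in C}c_i=1+(1-p)x+o(1).$$
A split $Q$ fails to block exactly when $\sum_{i\in Q}c_i\le1+o(1)$, where the error does not depend on the payoffs.

Summing this condition over the splits $C\setminus\{i\}$ gives $(1-p)(\ell-1)x\le1+o(1)$. This proves the claim for $K>1$. If $K<1$, equal values of $c_i$ within each coalition satisfy every constraint for large $\Lambda$, and the payoffs are then positive. ∎

## References

Berezner, S. A., Krzesinski, A. E. and Taylor, P. G. (1998) On the inverse of Erlang's function. *Journal of Applied Probability* 35.

Bloch, F. and van den Nouweland, A. (2014) Expectation formation rules and the core of partition function games. *Games and Economic Behavior* 88, 339–353.

Hart, S. and Kurz, M. (1983) Endogenous formation of coalitions. *Econometrica* 51(4), 1047–1064.

Jagerman, D. L. (1974) Some properties of the Erlang loss function. *Bell System Technical Journal* 53(3), 525–551.

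Karlin, S. (1968) *Total Positivity.* Stanford University Press.

Karsten, F., Slikker, M. and van Houtum, G.-J. (2015) Resource pooling and cost allocation among independent service providers. *Operations Research* 63(2), 476–488.

Lekeas, P. V. and Stamatopoulos, G. (2012) Cooperative oligopoly games with boundedly rational firms. arXiv:1202.3885.

Lekeas, P. V. and Stamatopoulos, G. (2026) Partition function form games with probabilistic beliefs. arXiv:2605.01521.

Pérez-Castrillo, J. D. and Verdier, T. (1992) A general analysis of rent-seeking games. *Public Choice* 73, 335–350.

Shapley, L. S. (1967) On balanced sets and cores. *Naval Research Logistics Quarterly* 14, 453–460.

Singhal, S., Kavitha, V. and Nair, J. (2021) Coalition formation in constant sum queueing games. *60th IEEE Conference on Decision and Control*, 3812–3817.

Singhal, S., Kavitha, V. and Nair, J. (2023) On the ubiquity of duopolies in constant sum congestion games. arXiv:2304.12902.

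van Leeuwaarden, J. S. H. and Temme, N. M. (2009) Asymptotic inversion of the Erlang B formula. *SIAM Journal on Applied Mathematics* 70(1), 1–23.
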